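# ℓ^∞-Error Lower Bounds for Ranking Under Outcome-Dependent Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Entry-wise guarantees for the Bradley-Terry-Luce (BTL) model under semi-random adversaries assume that the decision to record a pair ignores that pair's outcomes. This paper asks how far this assumption can be relaxed. Each pair of $n$ items is compared $k$ times and is recorded with probability at least $p$, and this probability may vary with the result by a factor $\Gamma$. For bounded skill ratios and $c_0\log n/n\le p\le 1/2$, we prove an ℓ^∞-error lower bound for all estimators. A polynomial-time estimator that knows these model bounds matches it whenever $\Gamma np\ge n^{\beta}$ for a fixed $\beta>0$. In particular, when $np\ge n^\beta$, the uniform-sampling rate $\sqrt{\log n/(npk)}$ survives if and only if $\log\Gamma=O(\sqrt{\log n/(np)})$. A second lower bound shows that the density condition cannot be dropped. Finally, we construct adversaries against which unweighted and weighted rank centrality are suboptimal.**

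## I. Introduction

Rankings of teams, products, and language models are often computed from pairwise comparisons. In the *Bradley-Terry-Luce* (BTL) model [1], [2], item $i$ has a skill $\alpha_i$ and beats item $j$ with probability $\alpha_i/(\alpha_i+\alpha_j)$. Suppose that skill ratios are bounded and that each pair is sampled with probability $p\ge c_0\log n/n$ and compared $k$ times. Then the spectral method known as *rank centrality* [3] estimates the skills with relative ℓ^∞-error

$$O\Big(\sqrt{\tfrac{\log n}{npk}}\Big),\tag{1}$$

and this order is optimal [4].

Makur and Singh [5] extended (1) to a *semi-random adversary*, who may raise the sampling probability of each pair to any value in $[p,1]$. They treat rank centrality under a spectral gap condition and a weighted version when $np\ge c_0\sqrt n$. They leave open lower bounds and the weakening of the density requirement. Yang and Ma [6] have since removed the gap condition, the weights, and the $\sqrt n$ requirement, at the cost of a factor $\log n$. Their adversary may even inspect initial outcomes before requesting fresh comparisons.

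One hypothesis remains in all of these results: the adversary cannot see the outcomes that it is deciding whether to record. This fails for self-reported matches and for selectively published head-to-head evaluations. We therefore let the recording probability of a pair depend on its result, up to a factor $\Gamma\in[1,1/p]$. No outcome is ever falsified. The case $\Gamma=1$ is the model of [5], and $\Gamma=1/p$ is that model with its independence from a pair's own outcomes removed.

For $c_0\log n/n\le p\le1/2$, we determine the minimax error for every $k$ whenever $\Gamma np\ge n^\beta$. This covers every $\Gamma$ in the regime $np\ge\sqrt n$ of [5], and it covers $\Gamma=1/p$ at every such $p$. When $np\ge n^\beta$, the rate (1) extends exactly as far as $\log\Gamma=O(\sqrt{\log n/(np)})$. On sparser graphs, we show that an adversary can accumulate small selection effects along a hidden tree and force a larger error. We also show that the existing spectral methods fall short. For $np\ge\sqrt n$, unweighted rank centrality can lose a factor $p^{-1/3}$ at the threshold value of $\Gamma$. At $\Gamma=2$, every reweighting based on the graph alone loses a factor $\sqrt{\min\{k,\log n\}}$.

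### A. Related Work

Lower bounds under uniform sampling appear in [4], [7]. Semi-random ranking was introduced in [8] for a weighted maximum likelihood estimator, and the spectral analysis of [5] is developed further in [9]. Byzantine voters, who falsify outcomes, are studied in [10].

Bounded selection ratios go back to sensitivity analysis [11]. The closest work is that of Ma *et al.* [12] on *realisable contamination*, with high-dimensional extensions in [13], [14]. They show that a Gaussian mean with unit noise has selection error of order $\log\Gamma/\sqrt{\log(\text{sample size})}$. The insight that tails limit selection bias comes from this literature, and Theorem 1 adapts its style of lower bound to binomial data. Our setting adds $n$ coupled parameters, an entry-wise loss, and an unknown sampling rate for each pair. Theorem 2 shows when these cost only a constant factor, and Theorem 3 shows that they can cost more.

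Our path estimator combines the geometric bridge sampling identity [15], ratios along edge-disjoint paths as used in matrix estimation [16], and the median of means [17]. Geometric decay of the level sets of an error vector is a familiar device, also used in [6].

### B. Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural. For a vertex set $S$, the set $\mathcal N(S)$ consists of $S$ and its neighbors. The positive constants $c,C$ may change between occurrences and depend only on the fixed parameters $h$ and $\beta$ below. The symbol $\asymp$ means equality up to such constants. All statements concern sufficiently large $n$.

## II. Problem Formulation

Fix $h>1$ and assume $\max_i\alpha_i/\min_i\alpha_i\le h$. Put $\theta_i=\log\alpha_i$ and $\pi=\alpha/\sum_i\alpha_i$. Independently for each pair, the number of wins of $j$ over $i$ is

$$Z_{ij}\sim\mathrm{Bin}\Big(k,\frac{\alpha_j}{\alpha_i+\alpha_j}\Big),\qquad Z_{ji}=k-Z_{ij}.$$

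**Definition 1** (Outcome-Dependent Semi-Random Adversary)**.** *A $\Gamma$-adversary chooses, for each $i<j$, a function $q_{ij}:\{0,\dots,k\}\to[p,1]$ with $\max_zq_{ij}(z)\le\Gamma\min_zq_{ij}(z)$. Each pair is then recorded independently with probability $q_{ij}(Z_{ij})$.*

An *instance* consists of a skill vector and a $\Gamma$-adversary. An estimator sees the graph $\mathcal G$ of recorded pairs and their counts. It may use $p,\Gamma,h$, but it does not know the functions $q_{ij}$. Its loss is

$$\mathrm{err}(\hat\pi)\triangleq\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}.$$

Throughout, $k\ge1$, $p\le1/2$, $1\le\Gamma\le1/p$, and $np\ge c_0\log n$ for a large absolute constant $c_0$. Define

$$\gamma=\log\Gamma,\qquad N=\frac{np}{\log n},\qquad \epsilon=\max\{\gamma,N^{-1/2}\},\qquad\Lambda=1+\epsilon+\log(N\epsilon^2),$$

and

$$\rho\triangleq\min\bigg\{1,\ \frac{\epsilon}{\sqrt{k\min\{k,\Lambda\}}}\bigg\}.\tag{2}$$

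We call a rate *attainable* if some estimator has error within a constant factor of it with probability $1-o(1)$, uniformly over instances.

## III. Minimax Entry-wise Error Bounds

This section identifies $\rho$ as the minimax rate under a density condition and then shows that such a condition is needed. All proofs are in the appendices.

**Theorem 1** (Lower Bound for All Estimators)**.** *For every estimator, there is an instance on which $\mathrm{err}(\hat\pi)\ge c\rho$ with probability at least $1/2$.*

**Theorem 2** (Matching Upper Bound)**.** *Fix $\beta\in(0,1]$ and suppose $\Gamma np\ge n^\beta$. There is an estimator, computable in time polynomial in $n$ and $k$, that satisfies $\mathrm{err}(\hat\pi)\le C\rho$ with probability $1-O(n^{-5})$ on every instance.*

Three special cases illustrate the formula.

| Outcome dependence | Density | Minimax error |
|---|---|---|
| $\log\Gamma\le\sqrt{\log n/(np)}$ | $np\ge n^\beta$ | $\sqrt{\log n/(npk)}$ |
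| $\Gamma=2$ | $np\ge n^\beta$ | $1/k+1/\sqrt{k\log n}$ |
| $\Gamma=1/p$ | $p\le n^{-\beta}$ | $\min\{1,\sqrt{\log n/k}\}$ |

In the last row, the factor $np$ in (1) is lost entirely. The first row is the largest range in which nothing is lost.

**Corollary 1** (Tolerable Outcome Dependence)**.** *If $np\ge n^\beta$, then the rate (1) is attainable if and only if $\log\Gamma=O(\sqrt{\log n/(np)})$.*

Indeed, put $u=\epsilon\sqrt N\ge1$. Then $\rho\sqrt{Nk}=\min\{\sqrt{Nk},\,u/\sqrt{\min\{k,\Lambda\}}\}$ and $1\le\Lambda\le1+u+2\log u$. Since $N\to\infty$, this quantity is bounded exactly when $u$ is bounded.

### A. The Estimator

If $\rho=1$, we output the uniform vector, whose error is at most $1$. Otherwise, set $r=2\lceil3/\beta\rceil$ and $c_1=\beta/(16r)$. We compute $\hat\theta$ by one of two procedures and return the probability vector $\hat\pi\propto e^{\hat\theta}$. Any quantity left undefined by a procedure is set arbitrarily.

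**Path procedure** (for $\gamma\le c_1\log n$). Let

$$m=\bigg\lceil\sqrt{\frac{k\min\{k,\Lambda\}}{32hr}}\bigg\rceil,\qquad g(z)=\sqrt{\binom{k}{z-m}\Big/\binom kz},$$

with $g(z)=0$ for $z<m$. Without selection, $\mathbb Eg(Z_{ij})/\mathbb Eg(Z_{ji})=(\alpha_j/\alpha_i)^m$. This is the detailed balance relation behind rank centrality, with every skill raised to the power $m$. Selection distorts each mean by a factor of at most $\Gamma$, and taking an $m$-th root reduces this to $\Gamma^{1/m}$.

Set $\hat\theta_1=0$. For each $i\ne1$:

1. Greedily remove shortest paths from $\mathcal G$ to obtain $\lceil np/(20r)\rceil$ edge-disjoint paths from $1$ to $i$.
2. Form $\lceil20\log n\rceil$ groups of these paths, of the largest possible equal size $K$.
3. Let $\hat\theta_i$ be the median over groups of

$$\frac1m\log\frac{\sum_P\prod_{(u,v)\in P}g(Z_{uv})}{\sum_P\prod_{(u,v)\in P}g(Z_{vu})},\tag{3}$$

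where $P$ ranges over the group and is oriented from $1$ to $i$.

**Certification procedure** (for $\gamma>c_1\log n$). Let $Y_{ij}$ be $\log(Z_{ij}/Z_{ji})$ clipped to $[-\log h,\log h]$, and let $\delta=2h^{-1}(1+h)^2\sqrt{\log n/k}$. Color the recorded edges independently and uniformly with three colors. Let $\mathcal G_1$ contain the first color and $\mathcal G_2$ the first two.

1. Find $t\in\mathbb R^n$ with $|Y_{ij}-(t_j-t_i)|\le\delta$ on $\mathcal G_1$. This is a system of difference constraints.
2. Call an edge of $\mathcal G_2$ *conflicting* if $|Y_{ij}-(t_j-t_i)|>5\delta$. Call an item *trusted* if it lies on at most 40 conflicting edges.
3. Set $\hat\theta_i=t_i$ for trusted $i$. Otherwise, set $\hat\theta_i=t_j+Y_{ji}$ for any trusted neighbor $j$ of $i$ in $\mathcal G$.

### B. Sparse Observation Graphs

The adversary in Theorem 1 hides a change in one skill. In a sparse graph it can also change the skills of that item's neighbors, and of their neighbors, so that the hidden changes add up.

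**Theorem 3** (Lower Bound for Sparse Graphs)**.** *Suppose $0<\gamma\le1$ and $np\le n^{1/100}$, and let*

$$J=\min\Big\{\frac{\log(np)}{\gamma},\ \frac{\log n}{\log(np)}\Big\}.$$

*For every estimator, there is an instance on which, with probability at least $1/3$,*

$$\mathrm{err}(\hat\pi)\ge c\min\bigg\{1,\ \frac{J\gamma}{\sqrt{k\min\{k,J\log(np)\}}}\bigg\}.$$

Suppose $\log^2n\le np=n^{o(1)}$, so that $J\to\infty$. For $\Gamma=2$, the bound is at least $c\min\{1,\sqrt J\rho\}$, and hence $\rho$ is unattainable when $k\to\infty$. For fixed $k$ and $\gamma=N^{-1/2}$, the bound has order $\min\{1,J\rho\}$, and hence (1) is unattainable.

Thus, for fixed $k$ at the threshold of Corollary 1, the exponent $1/2$ in the density requirement of [5] can be replaced by any positive constant, but not by $o(1)$. We do not determine the exact minimax rate when $\Gamma np=n^{o(1)}$.

## IV. Lower Bounds for Rank Centrality

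Given symmetric weights $w_{ij}\ge0$ supported on $\mathcal G$, weighted rank centrality [5] returns a stationary distribution of the chain whose transition probability from $i$ to $j\ne i$ is proportional to $w_{ij}Z_{ij}$. Unit weights give the original algorithm. Let

$$\Gamma'=\min\{\Gamma,2\},\qquad\kappa=1-1/\Gamma'\asymp\min\{1,\gamma\}.$$

**Proposition 1** (Unweighted Rank Centrality)**.** *If $\gamma\ge n^{-1/2}$, there is an instance with equal skills on which rank centrality satisfies, with probability at least $1/2$,*

$$\mathrm{err}(\hat\pi)\ge c\min\Big\{1,\frac{\kappa}{p^{1/3}\sqrt k}\Big\}.$$

For example, take $np=\sqrt n$ and $\gamma=N^{-1/2}$. The recording probabilities then vary with the outcomes by a factor $1+o(1)$, and (1) is still attainable. Nevertheless, rank centrality misses it by a factor of order at least $n^{1/6}$. The robustness of the unweighted algorithm proved in [6] therefore depends on the added outcomes being fresh.

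**Proposition 2** (Weighted Rank Centrality)**.** *There is an instance with equal skills such that the following holds for all weights determined by $\mathcal G$ alone. Conditionally on any $\mathcal G$ whose weighted graph is connected, $\mathrm{err}(\hat\pi)\ge\kappa/(8\sqrt k)$ with probability at least $c$.*

This includes the weights used in [5], [8]. When $\Gamma=2$ and $np\ge n^\beta$, every such weighting is suboptimal by a factor of order at least $\sqrt{\min\{k,\log n\}}$. It would be interesting to find a single eigenvector computation that attains (2).

## Appendix A: Proof of Theorem 1

Let $b_x$ be the mass function of $\mathrm{Bin}(k,e^x/(1+e^x))$ and let $R_x=b_x/b_0$. Then

$$\log R_x(z)=x(z-k/2)-k\log\cosh(x/2),\tag{4}$$

and $0\le\log\cosh(x/2)\le\min\{x^2/8,|x|/2\}$.

Let $\delta=c\rho$, where $c\le\min\{1/4,\log h\}$ is a small constant. Under the reference law $P_0$, the skills are equal and every pair is recorded with probability $q_0=p\sqrt\Gamma\le2^{-1/2}$.

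Under $P_i$, item $i$ has $\theta_i=\delta$ and all other items have $\theta_j=0$. Pairs not containing $i$ keep the probability $q_0$. Write $R=R_\delta$. A pair in which $i$ wins $z$ times is recorded with probability $q(z)$, obtained by clipping $q_0/R(z)$ to $[p,\Gamma p]$. This is a valid instance.

The likelihood ratio of a recorded count $z$ is $U(z)=q(z)R(z)/q_0$. It equals $1$ if $|\log R(z)|\le\gamma/2$, and otherwise lies between $1$ and $R(z)$. Take expectations under $b_0$. Including the event that the pair is unrecorded, the $\chi^2$-divergence for one pair is

$$q_0\mathbb E(U-1)^2+\frac{q_0^2(\mathbb E[U-1])^2}{1-q_0}\le4q_0\mathbb E(U-1)^2.$$

Therefore

$$D_{\rm KL}(P_i\|P_0)\le4np\,e^{\gamma/2}\,\mathbb E\big[(R-1)^2\mathbf 1\{|\log R|>\gamma/2\}\big].\tag{5}$$

Put $\sigma^2=k\delta^2$. We show that (5) is at most $Cc^2\log n$, with $C$ independent of $c$.

*Case 1: $\gamma\le N^{-1/2}$.* Here $\gamma\le1$ and $\sigma^2\le c^2/N$. The claim follows from $\mathbb E(R-1)^2=(1+\tanh^2(\delta/2))^k-1\le\sigma^2$.

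*Case 2: $\gamma>N^{-1/2}$ and $k\le\Lambda$.* Here $|\log R|\le k\delta\le c\gamma$, so (5) vanishes.

*Case 3: $\gamma>N^{-1/2}$ and $k>\Lambda$.* Here $\sigma^2\le c^2\gamma^2/\Lambda\le c^2\min\{\gamma,\gamma^2\}$. By (4) and Hoeffding's inequality,

$$\mathbb P(|\log R|>\gamma/2)\le\mathbb P(\delta|Z-k/2|>\gamma/4)\le2e^{-\gamma^2/(8\sigma^2)}\le2e^{-2\Lambda}.$$

Also, $(\mathbb E|\log R|^8)^{1/8}\le C(\sigma+\sigma^2)$ and $\mathbb ER^8\le e^{8\sigma^2}$. Since $|R-1|\le|\log R|\max\{1,R\}$, the Cauchy-Schwarz inequality gives $(\mathbb E(R-1)^4)^{1/2}\le C\sigma^2e^{3\sigma^2}$. A second application bounds (5) by

$$Cnp\,e^{\gamma/2}\,c^2\gamma^2e^{3\gamma/16}\,e^{-\Lambda}\le Cc^2\log n,$$

because $e^{-\Lambda}\le e^{-\gamma}/(N\gamma^2)$.

Choose $c$ so that $D_{\rm KL}(P_i\|P_0)\le\frac14\log n$. By Fano's inequality, every test among $P_1,\dots,P_n$ has average error probability at least $1/2$. Their score vectors have a common ℓ^∞-norm and pairwise relative distance $1-e^{-\delta}\ge\delta/2$. An estimate with error below $\delta/4$ would identify $i$, which proves the theorem. ∎

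## Appendix B: Proof of Theorem 2

Assume $\rho<1$. If every coordinate of $\hat\theta-\theta$ is within $x$ of a common constant, then $\mathrm{err}(\hat\pi)\le e^{2x}-1$. It therefore suffices to obtain $x\le C\rho$.

**Lemma 1** (Expansion)**.** *Let a graph on $[n]$ have independent edges with probabilities at least $d/n$, where $d\ge C\log n$ for a large absolute constant $C$. With probability $1-O(n^{-6})$, every vertex set $S$ satisfies $|\mathcal N(S)|\ge0.6\min\{n,d|S|\}$.*

*Proof.* By monotonicity, consider only $1\le|S|=s\le\lceil n/d\rceil$. Then $|\mathcal N(S)|$ is a sum of independent indicators with mean

$$\mu\ge n(1-e^{-ds/n})\ge0.632\min\{n,ds\}\ge0.3ds.$$

It falls below $0.95\mu$ with probability at most $e^{-\mu/800}\le n^{-7s}$. A union bound completes the proof. ∎

**Lemma 2** (Affinity of a Shifted Binomial)**.** *Let $b$ be the mass function of $\mathrm{Bin}(k,s)$, where $s/(1-s)\in[1/h,h]$. For integers $1\le m\le k$,*

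$$\sum_z\sqrt{b(z)b(z-m)}\ge e^{-2hm^2/k}.$$

*Proof.* Write $\bar s=1-s$ and let $W\sim\mathrm{Bin}(k-1,s)$. For $m=1$, the sum equals

$$\mathbb E\sqrt{\frac{k^2s\bar s}{(k-W)(W+1)}}\ge\sqrt{\frac{k^2s\bar s}{(k\bar s+s)(ks+\bar s)}}\ge\frac1{1+h/k}\ge e^{-h/k},$$

where we used the joint convexity of $(xy)^{-1/2}$.

For general $m$, split the trials into $m$ blocks, each of size at least $k/(2m)$, and shift each block count by one. Hellinger affinity is multiplicative over independent blocks and cannot decrease when their counts are summed. The affinity is thus at least $(e^{-2hm/k})^m$. ∎

### A. The Path Procedure

Here $np\ge n^{\beta/2}$ and $\epsilon\le c_1\log n$. Condition on a graph $\mathcal G$ satisfying Lemma 1 with $d=np$.

*The paths are short.* After deleting at most $d/20$ edges, every nonempty $S$ still satisfies $|\mathcal N(S)|\ge0.55\min\{n,d|S|\}$. A ball of radius $l$ then has at least $\min\{0.55n,(d/2)^l\}$ vertices, so any two balls of radius $r/2$ intersect. Hence the greedy step succeeds, all its paths have length at most $r$, and $K\ge cN$.

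*Moments.* Let $b$ be the law of $Z_{uv}$ before selection, and set

$$X_{uv}=(\alpha_u/\alpha_v)^{m/2}g(Z_{uv})=\sqrt{b(Z_{uv}-m)/b(Z_{uv})}.$$

Under $b$, its second moment is at most $1$, and its mean is the affinity $a_{uv}$ in Lemma 2. The substitution $z\mapsto k-z+m$ shows that $a_{uv}=a_{vu}$.

Given $\mathcal G$, the recorded counts are independent, and each has a density in $[e^{-\epsilon},e^\epsilon]$ relative to its law before selection. For a path $P$, let $X_P$, $X'_P$, and $a_P$ be the products of $X_{uv}$, $X_{vu}$, and $a_{uv}$ along $P$. Both $X_P$ and $X'_P$ have conditional mean in $[e^{-r\epsilon}a_P,e^{r\epsilon}a_P]$ and second moment at most $e^{r\epsilon}$. Moreover, $a_P\ge e^{-2hrm^2/k}$.

*One group.* Expression (3) equals

$$\theta_i-\theta_1+\frac1m\log\frac{\sum_PX_P}{\sum_PX'_P}.$$

The ratio of the means of these two sums lies in $[e^{-2r\epsilon},e^{2r\epsilon}]$. Since the paths are edge-disjoint, the variance of either sum divided by its squared mean is at most

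$$v=\frac{e^{3r\epsilon+4hrm^2/k}}K\le\frac{Ce^{3r\epsilon+\Lambda/4}}N\le\frac{Ce^{4r\epsilon}(N\epsilon^2)^{1/4}}N.$$

Here we used $m^2/k\le\Lambda/(16hr)+2$. Since $e^{4r\epsilon}\le n^{\beta/4}$ and $N\ge n^{\beta/2}/\log n$, we have $v=o(1)$. We also have $v\le C\epsilon^2$. This is immediate for $\epsilon>1$, and follows from $N\epsilon^2\ge1$ otherwise.

By Chebyshev's inequality, both sums are within relative error $5\sqrt v$ of their means with probability at least $0.92$. In that event, the error of (3) is at most

$$\frac{2r\epsilon+20\sqrt v}{m}\le\frac{C\epsilon}m\le C\rho.$$

The groups are independent, so the median violates this bound with probability at most $\exp(-40(0.42)^2\log n)\le n^{-7}$. A union bound over $i$ finishes this case.

### B. The Certification Procedure

Here $\epsilon>c_1\log n$ and $\Lambda\le3\log n$, so $\delta\le C\rho$. By Hoeffding's inequality, with probability $1-O(n^{-6})$,

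$$|Y_{ij}-(\theta_j-\theta_i)|\le\delta\quad\text{for all pairs, recorded or not.}\tag{6}$$

We intersect the events below with (6), but never condition on it. Put $\bar q_{ij}=\mathbb Eq_{ij}(Z_{ij})\ge p$. The edges of $\mathcal G_1$ are independent with probabilities $\bar q_{ij}/3$, so Lemma 1 applies with $d=np/3$.

*Step 1.* By (6), the constraints on $t$ are feasible. Let $e$ be $t-\theta$ minus a median of its coordinates, and put $x_i=\lfloor e_i/(2\delta)\rfloor$. Then $|x_i-x_j|\le1$ on $\mathcal G_1$.

For each $l\ge1$, the set $\{x\ge l\}$ has size at most $n/2$ and contains $\mathcal N(\{x\ge l+1\})$. Lemma 1 gives $|\{x\ge l+1\}|\le|\{x\ge l\}|/4$, and the same holds for $-x$. Consequently,

$$\|x\|_1\le2n,\qquad|\{j:|e_j|\le4\delta\}|\ge3n/4.\tag{7}$$

At most $2^n\binom{3n}n\le16^n$ integer vectors $y$ have $\|y\|_1\le2n$. For each such $y$, let $\mathcal F(y)$ be the set of pairs with $|y_i-y_j|\ge2$. If $\sum_{\mathcal F(y)}\bar q_{ij}>9n$, then $\mathcal G_1$ avoids $\mathcal F(y)$ with probability at most $e^{-3n}$. Since $\mathcal G_1$ does avoid $\mathcal F(x)$, outside a further event of probability $(16e^{-3})^n$ we have

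$$\sum_{\mathcal F(x)}\bar q_{ij}\le9n.\tag{8}$$

*Step 2.* Condition on $\mathcal G_1$ and its counts, which determine $x$. Each other pair enters $\mathcal G_2$ independently, with probability in $[\bar q_{ij}/3,\bar q_{ij}/2]$. By (7), (8), and Chernoff bounds, the following hold with probability $1-O(n^{-6})$:

- At most $10n$ edges of $\mathcal G_2$ lie in $\mathcal F(x)$.
- Every item has more than 40 neighbors $j$ in $\mathcal G_2$ with $|e_j|\le4\delta$.

By (6), a conflicting edge has $|e_i-e_j|>4\delta$ and so lies in $\mathcal F(x)$. Hence at most $20n/41<n/2$ items are untrusted. On the other hand, if $|e_i|>10\delta$ and $|e_j|\le4\delta$, then an edge between $i$ and $j$ is conflicting. Every trusted item therefore has $|e_i|\le10\delta$.

*Step 3.* Condition also on $\mathcal G_2$ and its counts, which determine the trusted set. Each remaining pair enters $\mathcal G$ independently with probability at least $p/3$. Every untrusted item thus has a trusted neighbor, except with probability $ne^{-np/6}\le n^{-6}$. By (6), all coordinates of $\hat\theta-\theta$ are then within $11\delta$ of a common constant. ∎

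## Appendix C: Proof of Theorem 3

We construct a mixture of instances whose data are nearly indistinguishable from uniformly sampled data with equal skills. Put

$$d=np,\qquad a=\frac{d^3}n,\qquad\lambda=\log(2d^3),\qquad s=\Big\lfloor\min\Big\{\frac\lambda\gamma,\frac{\log n}{10\lambda}\Big\}\Big\rfloor.$$

Then $s\ge1$ and $s\asymp J$. With $c_2=\min\{1/100,\log h\}$, let

$$T=\sqrt{k\min\{k,s\lambda\}},\qquad\delta=c_2\min\{\gamma/T,1/s\}.$$

It suffices to prove a lower bound of $s\delta/8$.

Let $B=\{z:|z-k/2|\le T\}$. For $0\le x\le s\delta$ we have $kx\le c_2T$: use $x\le c_2$ if $T=k$, and $T^2\ge ks\gamma$ otherwise. In particular, the mean of $b_x$ is within $T/4$ of $k/2$. By (4) and Hoeffding's inequality,

$$|\log R_x|\le2xT\ \text{ on }B,\qquad b_x(B^c)\le2e^{-9s\lambda/8}.\tag{9}$$

When $T=k$, the last probability is zero.

*The instances.* Under the null instance, the skills are equal and every pair is recorded with probability

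$$q_0=a\Gamma^{-1/2}+(1-a)p\ge p.$$

For the mixture, draw an Erdős-Rényi graph $H$ with edge probability $a$, and set

$$\theta_v=\delta\,\big(s-\mathrm{dist}_H(1,v)\big)_+.$$

Order the items by a breadth-first search of $H$ from item 1, with unreached items last. For a pair with $v$ before $u$, let $z$ be the number of wins of $v$. If $uv\notin H$, record the pair with probability $p$. If $uv\in H$, record it with the probability obtained by clipping

$$\tilde q(z)=\frac{\Gamma^{-1/2}-(1-a)d^{-2}\big(R_{\theta_v}(z)-1\big)}{R_{\theta_v-\theta_u}(z)}$$

to $[1/\Gamma,1]$. For every $H$, this is a valid instance.

No clipping occurs on $B$. Indeed, $\theta_v-\theta_u\in\{0,\delta\}$ on edges of $H$, so (9) gives $|\log R_{\theta_v-\theta_u}|\le2c_2\gamma$. Since $s\le d$ and $e^{2c_2\lambda}\le d$, it also gives

$$d^{-2}|R_{\theta_v}-1|\le2c_2s\gamma\,e^{2c_2\lambda}d^{-2}\le2c_2\gamma.$$

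Thus $|\log(\sqrt\Gamma\,\tilde q)|\le\gamma/2$ on $B$. Using $p=ad^{-2}$, we obtain the identity for which $\tilde q$ was chosen:

$$a\,\tilde q(z)\,b_{\theta_v-\theta_u}(z)+(1-a)p\,b_{\theta_v}(z)=q_0b_0(z),\qquad z\in B.\tag{10}$$

*The coupling.* Let $S=\{v:\theta_v>0\}$. Counting paths from item 1 gives

$$\mathbb E|S|\le\sum_{l<s}d^{3l}\le e^{(s-1)\lambda}\le n^{1/10},$$

so $|S|\le n^{1/5}$ with probability $1-o(1)$.

Modify the mixture by drawing the count on each non-edge of $H$ from $b_{\theta_v}$ instead of $b_{\theta_v-\theta_u}$. The data are affected only if a non-edge inside $S$ is recorded. This has probability at most $o(1)+n^{2/5}p=o(1)$.

Now generate the modified data during the breadth-first search. When processing $v\in S$, take each unprocessed $u$ in turn, reveal whether $uv\in H$, and generate the record of that pair. Given the past, $uv$ lies in $H$ with probability $a$. The past also determines $\theta_v$ and the value that $\theta_u$ would have if $uv\in H$.

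By (9) and (10), the conditional law of this record is within total variation distance $4ae^{-9s\lambda/8}$ of the null law. Once $S$ is exhausted, the remaining pairs have $\theta_u=\theta_v=0$ and follow the null law exactly.

At each step, couple the record maximally with a fresh null record. Each null record has the null law given the entire past, so these records are independent. The probability of any disagreement is at most

$$n\,\mathbb E|S|\cdot4ae^{-9s\lambda/8}\le2e^{-s\lambda/8}=o(1).$$

The original mixture and the null are therefore at total variation distance $o(1)$.

*The error.* Let $\pi^0$ be the uniform vector and let $\mathcal A=\{n\|\hat\pi-\pi^0\|_\infty<s\delta/8\}$. If $\mathcal A$ has null probability at most $2/3$, the null instance proves the claim. Otherwise, $\mathcal A$ has probability at least $2/3-o(1)$ under the mixture. Whenever $S\ne[n]$,

$$\|\pi-\pi^0\|_\infty\ge\tfrac12\pi_1(1-e^{-s\delta})\ge\pi_1s\delta/4,\qquad\|\pi\|_\infty=\pi_1\ge1/n.$$

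On $\mathcal A$, these inequalities imply $\mathrm{err}(\hat\pi)\ge s\delta/8$. Averaging over $H$ yields the required instance. ∎

## Appendix D: Proofs of Propositions 1 and 2

Take equal skills. Put $x=n\hat\pi$, $\eta=\|x-\mathbf 1\|_\infty=\mathrm{err}(\hat\pi)$, and $\xi_{ij}=(Z_{ji}-Z_{ij})/k$. Stationarity means that

$$\sum_jw_{ij}\big[x_j-x_i+\xi_{ij}(x_i+x_j)\big]=0\qquad\text{for all }i.\tag{11}$$

Before selection, each margin $\xi$ is symmetric, with $\mathbb E\xi^2=1/k$ and $\mathbb E\xi^4\le3/k^2$. Hölder's inequality gives $\mathbb E\xi_+\ge1/(4\sqrt k)$.

### A. Proof of Proposition 1

Split the items into $M=\lceil p^{-1/3}\rceil\ge2$ layers of sizes $\lfloor s\rfloor$ or $\lceil s\rceil$, where $s=n/M$. Note that $pM^3\le8$ and $s^3\ge n^2$. Let $\ell_i$ be the layer index of item $i$.

Record a pair from adjacent layers with probability $1$ if the item in the higher layer wins a strict majority, and with probability $1/\Gamma'$ otherwise. Record all other pairs with probability $p$. With $A$ the adjacency matrix of $\mathcal G$, define

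$$D_i=\sum_jA_{ij}(\ell_i-\ell_j),\qquad T_i=\sum_jA_{ij}\xi_{ij}(\ell_i-\ell_j).$$

Multiplying (11) by $\ell_i$ and summing gives $\sum_ix_i(T_i-D_i)=0$. Since $\sum_iD_i=0$, it follows that

$$\sum_iT_i\le\eta\sum_i\big(|D_i|+|T_i|\big).\tag{12}$$

Because $npM^2\le8s$, independence across pairs gives

$$\mathrm{Var}(D_i)\le Cs,\qquad\mathrm{Var}(T_i)\le Cs/k,\qquad\mathrm{Var}\Big(\sum_iT_i\Big)\le Cns/k.$$

For an item in an interior layer, the two adjacent layers contribute to $\mathbb ED_i$ with opposite signs, so $|\mathbb ED_i|\le1+npM$. In the two end layers, $|\mathbb ED_i|\le s+1+npM$. Hence

$$\mathbb E\sum_i|D_i|\le C\big(s^2+n+n^2pM+n\sqrt s\big)\le Cs^2.$$

Each item in a layer adjacent to that of $i$ contributes $\kappa\,\mathbb E\xi_+$ to $\mathbb ET_i$, and all other items contribute zero. Therefore

$$W\triangleq\mathbb E\sum_iT_i\ge\frac{ns\kappa}{8\sqrt k},\qquad\mathbb E\sum_i|T_i|\le W+Cs^2.$$

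Since $\kappa\ge cn^{-1/2}$, Chebyshev's inequality gives $\sum_iT_i\ge W/2$ with probability $1-O(1/s)$. By Markov's inequality, the sum on the right of (12) is at most $4(W+Cs^2)$ with probability at least $3/4$. When both events hold,

$$\eta\ge c\min\{1,W/s^2\}\ge c\min\{1,M\kappa/\sqrt k\}.\qquad∎$$

### B. Proof of Proposition 2

Record a pair containing item 1 with probability $\Gamma'p$ if item 1 wins a strict majority. Use probability $p$ in all other cases. Condition on $\mathcal G$, and put $\omega_j=w_{1j}/\sum_lw_{1l}$ and $V=\sum_j\omega_j\xi_{1j}$.

Equation (11) at item 1 reads

$$\sum_j\omega_jx_j(1+\xi_{1j})=x_1(1-V).$$

All coordinates of $x$ lie in $[1-\eta,1+\eta]$. Hence $(1-\eta)(1\pm V)\le(1+\eta)(1\mp V)$, which gives $\eta\ge|V|$.

The recorded margins $\xi_{1j}$ are conditionally i.i.d., with density in $[1/2,2]$ relative to their law before selection. Their mean is at least $\kappa/(4\sqrt k)$, their variance is at least $1/(2k)$, and their fourth central moment is at most $C/k^2$. It follows that $\mathbb EV^4\le C(\mathbb EV^2)^2$ for every choice of $\omega$. By the Paley-Zygmund inequality, with probability at least $c$,

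$$|V|\ge\tfrac12\sqrt{\mathbb EV^2}\ge\frac{\kappa}{8\sqrt k}.\qquad∎$$

## References

[1] R. A. Bradley and M. E. Terry, "Rank analysis of incomplete block designs. I. The method of paired comparisons," *Biometrika*, vol. 39, pp. 324–345, 1952.

[2] R. D. Luce, *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

[3] S. Negahban, S. Oh, and D. Shah, "Rank centrality: Ranking from pairwise comparisons," *Operations Research*, vol. 65, no. 1, pp. 266–287, 2017.

[4] Y. Chen, J. Fan, C. Ma, and K. Wang, "Spectral method and regularized MLE are both optimal for top-K ranking," *The Annals of Statistics*, vol. 47, no. 4, pp. 2204–2235, 2019.

[5] A. Makur and J. Singh, "ℓ^∞-error bounds for spectral ranking under semi-random adversaries," manuscript.

[6] Y. Yang and C. Ma, "Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs," arXiv:2610.09030, 2026.

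[7] Y. Chen and C. Suh, "Spectral MLE: Top-K rank aggregation from pairwise comparisons," in *Proc. ICML*, 2015, pp. 371–380.

[8] Y. Yang, A. Chen, L. Orecchia, and C. Ma, "Top-K ranking with a monotone adversary," in *Proc. COLT*, 2024, pp. 5123–5162.

[9] D. Lee, A. Makur, and J. Singh, "Entrywise error bounds for spectral ranking with semi-random adversaries," arXiv:2605.23854, 2026.

[10] A. Datar, A. Rajkumar, and J. Augustine, "Byzantine spectral ranking," in *Proc. NeurIPS*, 2022.

[11] P. R. Rosenbaum, "Sensitivity analysis for certain permutation inferences in matched observational studies," *Biometrika*, vol. 74, no. 1, pp. 13–26, 1987.

[12] T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth, "Estimation beyond missing (completely) at random," arXiv:2410.10704, 2024.

[13] K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi, "High-dimensional estimation with missing data: Statistical and computational limits," arXiv:2603.16712, 2026.

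[14] I. Diakonikolas, D. M. Kane, and T. Pittas, "High-dimensional Gaussian mean estimation under realizable contamination," arXiv:2603.16798, 2026.

[15] X.-L. Meng and W. H. Wong, "Simulating ratios of normalizing constants via a simple identity: A theoretical exploration," *Statistica Sinica*, vol. 6, pp. 831–860, 1996.

[16] Y. Chen, X. Xi, and C. L. Yu, "Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows," arXiv preprint, 2024.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
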